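# Fundamental Limits of Distributed Linearly Separable Computation in Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master wants $K_c$ linear combinations of $K$ long messages, each computed from one dataset. There are $N$ workers, any $s$ of which may straggle, and each is assigned $M=\frac KN(s+m)$ datasets. We study the minimum communication cost over all assignments when $K/N$, $s$ and $m$ are fixed and $N$ grows. For $s\ge1$ and $K_c=N^{o(1)}$, we prove that it equals $(1+o(1))(N-s)/m$. This is the cost of a single linear combination, whereas the cyclic assignment costs almost $K$ once $K_c$ is large. Our scheme is linear and makes no error for any demand matrix. It also applies to workers with unequal computation capabilities. We then show that the range of $K_c$ is sharp for linear schemes. If $s=m=1$, $K_c\ge N^\delta$ and $N$ is large, then every linear scheme, under any assignment, costs $\Omega(M^{\gamma}N)$, where $\gamma>0$ depends only on $\delta>0$.

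## I. Introduction

Slow workers and limited bandwidth are two basic obstacles in distributed computing. Storing each dataset at several workers helps with both, at the price of more computation. Distributed linearly separable computation [1] measures this tradeoff for tasks of the form $\mathbf F[W_1;\ldots;W_K]$, where the message $W_k$ is computed from the $k$-th dataset and $\mathbf F$ is a $K_c\times K$ demand matrix. Each of $N$ workers processes $M=\frac KN(N-N_r+m)$ datasets, and the master must decode from any $N_r$ workers.

The results closest to ours are the following.

- **$K_c=1$.** This is gradient coding [2]. Ye and Abbe [3] achieved the optimal communication cost $N_r/m$.
- **$K_c>1$, cyclic assignment.** Wan, Sun, Ji and Caire solved the case $m=1$ [1] and gave a converse for every $m$ [4]. Huang, Wan, Sun, Ji, Qiu and Caire [5] designed an interference alignment scheme that meets this converse when $K=N$ and is within a factor of $2$ otherwise. Its decodability is proved in some cases and checked numerically for $N\le60$. Deterministic constructions appear in [6], [7]. The computation cost in [7] grows linearly in $K_c$ at a fixed communication cost, which is shown to be necessary when $K$ is very large compared with $N$.
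- **$K_c>1$, other assignments.** Bounds for a prescribed assignment are given in [8]. Namboodiri, Peter, Malak and Elia [9] optimize the assignment, with no stragglers. For linear schemes over large fields that do not split messages, they show that the worst-case cost is within a factor of $3$ of $\min\{K,K_c\lceil K/(K_c+M-1)\rceil\}$.

Both the cyclic converse and the bound of [9] suggest that, once $K_c$ exceeds $M$, the master must download a constant fraction of all the messages. The optimal tradeoff over all assignments and schemes was left open in [5], which names combinatorial assignments and unequal computation capabilities as the next problems. We address both in large systems with a bounded load per worker.

### A. Main Contributions

Fix $K/N$, $m$ and the number of stragglers $s=N-N_r$, and let $N\to\infty$.

1. **The exact asymptotic tradeoff.** If $s\ge1$ and $K_c=N^{o(1)}$, the optimal cost over all assignments and all schemes, linear or not, is $(1+o(1))N_r/m$. For $s=0$ and $m\ge2$ we determine it within a factor $m/(m-1)+o(1)$.
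2. **A reduction to gradient coding.** Take any assignment and rates that compute one sum with at least one straggler. A larger system with the same local structure computes $K_c$ arbitrary combinations while each rate rises by at most $\epsilon$. For fixed $\epsilon$, its size is polynomial in $K_c$.
3. **A matching threshold for linear schemes.** For $s=m=1$ and $K_c\ge N^\delta$, linear schemes lose a factor that is unbounded as $M$ grows, whatever the assignment and the message splitting.

Our scheme uses ideas from several sources. Indexing symbols by a large box that is nearly invariant under shifts comes from asymptotic interference alignment [10]. Related indexings are used in amortized conditional disclosure of secrets [11] and in regenerating codes [12]. The workers send syndromes of a Tanner code [13]. The assignment combines Margulis's high-girth construction [14] with binary covers that map into a Hamming cube, as in [15], and we cut it by the shifting technique of [16]. The new step is to permute each message so that two sparse sets of datasets together surround any given dataset.

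### B. Paper Organization

Section II gives the model and Section III the results. Section IV presents the scheme, and Section V the converse for linear schemes. Section VI concludes. The remaining proofs are in the Appendices.

### C. Notation Convention

We write $[i:j]=\{i,\ldots,j\}$ and $[j]=[1:j]$. A path has distinct vertices, and its length is its number of edges. The girth of a graph is the length of its shortest cycle. Subspaces are *independent* if their sum is direct. For subspaces $Q$ and $A$, we put $\dim(Q\mid A)=\dim(Q+A)-\dim A$.

## II. System Model

The messages $W_1,\ldots,W_K\in\mathbb F_q^L$ and the demand matrix $\mathbf F=(f_{i,k})\in\mathbb F_q^{K_c\times K}$ are independent and uniform. We assume that $N$ divides $K$ and that $m\in[N_r]$, and we write
$$a=K/N,\qquad s=N-N_r,\qquad M=a(s+m).$$

*Data assignment phase.* Before $\mathbf F$ is known, worker $n$ receives a set $\mathcal Z_n\subseteq[K]$ of $M$ datasets. Let $\mathcal N_k$ be the set of workers that hold dataset $k$. We identify an assignment with the bipartite graph joining each worker to its datasets.

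*Computing phase.* Worker $n$ sends $T_n$ symbols, which are a function of $\mathbf F$ and $(W_k:k\in\mathcal Z_n)$. The length $T_n$ does not depend on $\mathbf F$, and $T_n/L$ is the *rate* of the worker. A scheme is *linear* if these functions are $\mathbb F_q$-linear in the messages for each $\mathbf F$.

*Decoding phase.* The master knows $\mathbf F$ and hears from an *active set* $\mathcal A\subseteq[N]$ of $N_r$ workers. A scheme is *reliable* if, for each active set, the master recovers $\mathbf F[W_1;\ldots;W_K]$ with error probability below $1/4$.

*Objective.* The communication cost is $R=\max_{\mathcal A}\sum_{n\in\mathcal A}T_n/L$. Its infimum over all $L$, all assignments and all reliable schemes is $R^\star$. Restricting to linear schemes gives $R^\star_{\rm lin}$.

Our results hold for every $q$, with constants independent of $q$. Our schemes make no error for any $\mathbf F$. The results therefore also hold under the criterion of [5], in which the error vanishes as $q\to\infty$, and under the zero-error criterion for all demands.

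For comparison, we recall the converse on the optimal cost $R^\star_{\rm cyc}$ of the cyclic assignment under the criterion of [5].

**Theorem 1 ([4]).** *If $K_c\le a(N_r-m+1)$, then*
$$R^\star_{\rm cyc}\ge\frac{N_rK_c}{m+\lceil K_c/a\rceil-1}.$$

Given an assignment, call nonnegative rates $(R_n)$ *$s$-admissible* if
$$\sum_{n\in\mathcal N_k\setminus\mathcal S}R_n\ge1\quad\text{for every dataset $k$ and every set $\mathcal S$ of at most $s$ workers.}\tag{1}$$
The next lemma is the usual cut-set argument for gradient coding. Appendix A proves it in the form we need.

**Lemma 1.** *The rates of a reliable scheme are $s$-admissible, even if the sets $\mathcal Z_n$ have different sizes. If they all have size $M$, then $R\ge N_r/m$.*

## III. Main Results

**Theorem 2 (optimal tradeoff).** *Fix integers $a,m\ge1$ and $s\ge0$ with $s+m\ge2$. There is a constant $C=C(a,s,m)$ such that the following holds for all $N\ge\max\{16,s+m\}$ and $K_c\in[K]$, where*
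$$\eta=C\sqrt{\frac{\ln(K_c\ln N)}{\ln N}}.$$

- *If $s\ge1$, then $\ \dfrac{N_r}m\le R^\star\le R^\star_{\rm lin}\le(1+\eta)\dfrac{N_r}m$.*
- *If $s=0$, then $\ \dfrac{N}m\le R^\star\le R^\star_{\rm lin}\le(1+\eta)\dfrac{N}{m-1}$.*

*In particular, if $s\ge1$ and $K_c=N^{o(1)}$, then $R^\star=(1+o(1))N_r/m$.*

In this last regime, Theorem 1 shows that the cyclic assignment loses a factor of at least $(1-o(1))\,mK_c/(m+\lceil K_c/a\rceil-1)$. If also $K_c\to\infty$, it costs $(1-o(1))K$, while the optimum is $(1+o(1))K/(am)$. For $s=0$, comparison with [9] shows that splitting messages can gain an arbitrarily large factor.

Theorem 2 is derived in Appendix B from a result about arbitrary assignments, in which workers may hold different numbers of datasets. A *$J$-lift* of an assignment replaces each worker and each dataset by $J$ copies, and each edge by a perfect matching between the copies of its ends. It preserves the load of each worker and the replication of each dataset.

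**Theorem 3 (lifting).** *Fix $s\ge0$, an assignment $G_0$, and rational rates $(R_n)$ that are $\max\{s,1\}$-admissible. There is a constant $C_0$, depending only on these data, with the following property. For every $K_c\ge1$ and $\epsilon\in(0,1/2]$, some $J$-lift of $G_0$ with*
$$J\le(K_c/\epsilon)^{C_0/\epsilon^2}$$
*has a linear scheme in which every copy of worker $n$ has rate at most $R_n+\epsilon$. The scheme tolerates any $s$ stragglers and makes no error for any demand matrix with $K_c$ rows.*

For linear schemes, the condition $K_c=N^{o(1)}$ in Theorem 2 cannot be weakened.

**Theorem 4 (converse for polynomially many demands).** *Let $s=m=1$, and fix $a\ge1$ and $\delta\in(0,1]$. If $N$ is sufficiently large in terms of $a$ and $\delta$, and $K_c\ge N^\delta$, then*
$$R^\star_{\rm lin}\ge\frac{M^{\gamma}}{144}\,N_r,\qquad\text{where }\gamma=5^{-1/\delta}.$$

**Corollary 1 (threshold).** *For a sequence $K_c=K_c(N)\le N$, the following are equivalent.*

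1. *$K_c=N^{o(1)}$.*
2. *For all fixed $a,s,m\ge1$, we have $mR^\star_{\rm lin}/N_r\to1$.*
3. *One constant bounds $\limsup_{N\to\infty}mR^\star_{\rm lin}/N_r$ for all fixed $a,s,m\ge1$.*

**Corollary 2 (unequal workers).** *Fix $s\ge1$, $K_0\ge1$ and capabilities $M_1,\ldots,M_{N_0}\in[K_0]$ with $\sum_iM_i\ge(s+1)K_0$. The system of scale $\nu$ has $\nu K_0$ datasets and, for each $i$, $\nu$ workers that may hold at most $M_i$ datasets. With $s$ stragglers, $R^\star/\nu$ converges as $\nu\to\infty$ for every sequence $K_c=\nu^{o(1)}$, and the limit is the same as for $K_c=1$.*

Both corollaries are proved in Appendix B.

## IV. Proof of Theorem 3: The Computing Scheme

We first explain the idea in the smallest case.

**Example 1 ($s=m=1$).** Each dataset is held by two workers, so view it as an edge between them. Let each worker send the sum of its messages. If two inputs give the same sums at all active workers, the edges on which they differ form a subgraph with at most one vertex of degree one. If there are no short cycles, every edge of this subgraph starts a long path inside it.

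Hence $W_k$ is determined by the received sums and by the messages of any set of datasets that meets all long paths from $k$. If one small set did this for every $k$, its holders could cheaply complete all $K_c$ demands.

We cannot expect such a set, so we use two. We split the messages, and each dataset permutes its sub-messages into *slots* before the sums are formed. Each slot has a sparse *fence* of datasets whose symbols in that slot are sent uncoded. Each sub-message index has a much sparser set of *helpers*. Dataset $k$ places sub-message $\theta$ in a slot whose fence, together with the helpers of $\theta$, meets all long paths from $k$. The interference on the $\theta$-th sub-messages of all $K$ datasets is then aligned on the same few helpers. $\square$

We now give the general scheme. We may take the field as large as we wish: group the symbols into elements of an extension of $\mathbb F_q$, which does not change the task.

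### A. Data Assignment Phase

Let $\Delta$ be the maximum degree of $G_0$. The following lemma is proved in Appendix C.

**Lemma 2.** *There is $C_1=C_1(G_0)\ge1$ such that, for every integer $\ell\ge1$, there are a $J$-lift $G$ of $G_0$ with $J\le e^{C_1\ell}$, an integer $d\le C_1\ell$, and labels $\mathbf x(v)\in\{0,1\}^d$ on the vertices of $G$ with these properties.*

1. *The girth of $G$ exceeds $2\ell$.*
2. *The labels at the ends of an edge differ in exactly one coordinate, called the direction of the edge.*
3. *The labels at the ends of a path of length $\ell$ differ in at least $\ell/2$ coordinates.*

We use $G$ as the assignment. The integers $H\ge1$ and $\ell\ge12H^2$ will be chosen in Section IV-D. From now on, $N$ and $K$ count the workers and datasets of $G$. Each worker inherits its number $R_n$ from $G_0$, and these numbers remain $\max\{s,1\}$-admissible.

Let $b$ be a common denominator of the $R_n$. Give worker $n$ a $bR_n\times b$ matrix $\mathbf E_n$, using distinct rows of one Vandermonde matrix throughout. Any $b$ of these rows are independent, so (1) gives:

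**(P)** If $\mathbf E_n\mathbf y=\mathbf 0$ for all but at most $\max\{s,1\}$ of the workers $n\in\mathcal N_k$, then $\mathbf y=\mathbf 0$.

### B. Computing Phase

*Sub-messages and slots.* Let $\Theta=[-H:H]^d\times[H^2]$ and $L=b|\Theta|$. Split $W_k$ into sub-messages $W_{k,\theta}\in\mathbb F_q^b$, $\theta\in\Theta$. For each vertex $v$ of $G$, define a permutation $\pi_v$ of $\Theta$ by
$$\pi_v(\mathbf g,c)=(\mathbf g',c),\qquad g'_j\equiv g_j+1-2x_j(v)\pmod{2H+1}.\tag{2}$$
Slots are also indexed by $\Theta$. The content $Y_{k,\sigma}$ of slot $\sigma$ at dataset $k$ is given by
$$Y_{k,\pi_k(\theta)}=W_{k,\theta}.$$

*Helpers and fences.* Let $\psi_{\mathbf g}(v)=\sum_jg_jx_j(v)$, computed over the integers. The helper set of $\theta=(\mathbf g,c)$ is
$$\mathcal H(\theta)=\{k\in[K]:|\psi_{\mathbf g}(k)|\ge\ell/8\}.$$
An edge $\{v,w\}$ of direction $j$ is *cut* in slot $\sigma=(\mathbf g,c)$ if
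$$|g_j|=H\qquad\text{or}\qquad\left\lfloor\frac{\psi_{\mathbf g}(v)+c}{H^2}\right\rfloor\ne\left\lfloor\frac{\psi_{\mathbf g}(w)+c}{H^2}\right\rfloor.$$
The fence $\mathcal B(\sigma)$ is the set of datasets incident to a cut edge.

Both sets are sparse. For fixed $k$ and uniform $\theta$, the value $\psi_{\mathbf g}(k)$ is a sum of at most $d$ independent mean-zero variables in $[-H,H]$. Hoeffding's inequality gives
$$\Pr_\theta\{k\in\mathcal H(\theta)\}\le2\exp\left(-\frac{(\ell/8)^2}{2dH^2}\right)\le2\exp\left(-\frac{\ell}{128C_1H^2}\right).\tag{3}$$
For a fixed edge and uniform $\sigma$, the first cutting condition has probability $2/(2H+1)\le1/H$. Given $\mathbf g$, the second has probability $|g_j|/H^2\le1/H$. Therefore
$$\Pr_\sigma\{k\in\mathcal B(\sigma)\}\le2\Delta/H.\tag{4}$$

The permutations (2) make the two sets surround every vertex.

**Lemma 3.** *For every vertex $v$ and every $\theta\in\Theta$, each path of length $\ell$ starting at $v$ contains a dataset of $\mathcal H(\theta)\cup\mathcal B(\pi_v(\theta))$.*

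*Proof.* Write $\theta=(\mathbf g,c)$ and $\pi_v(\theta)=(\mathbf g',c)$. Suppose that a path of length $\ell$ from $v$ to $w$ avoids both sets. Each of its vertices is equal or adjacent to a dataset outside $\mathcal H(\theta)$, so
$$|\psi_{\mathbf g}(v)|,\ |\psi_{\mathbf g}(w)|<\ell/8+H.$$
Every edge has a dataset as one end, so no edge of the path is cut in slot $(\mathbf g',c)$. This gives
$$|\psi_{\mathbf g'}(w)-\psi_{\mathbf g'}(v)|<H^2.$$

Let $j$ be a coordinate with $x_j(v)\ne x_j(w)$. It is the direction of an edge of the path, so $|g'_j|<H$. Thus (2) does not wrap around at $j$, and
$$(g'_j-g_j)\big(x_j(w)-x_j(v)\big)=\big(1-2x_j(v)\big)\big(x_j(w)-x_j(v)\big)=1.$$
Summing, the number of such coordinates equals
$$\big[\psi_{\mathbf g'}(w)-\psi_{\mathbf g'}(v)\big]-\big[\psi_{\mathbf g}(w)-\psi_{\mathbf g}(v)\big]<H^2+\frac\ell4+2H\le\frac\ell2.$$
This contradicts Lemma 2. $\square$

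*First part of the transmission.* For each slot $\sigma$, worker $n$ sends the syndrome
$$S_{n,\sigma}=\mathbf E_n\sum_{k\in\mathcal Z_n}Y_{k,\sigma}$$
and the fence symbols $Y_{k,\sigma}$ for $k\in\mathcal Z_n\cap\mathcal B(\sigma)$. This part does not depend on $\mathbf F$.

Regard each symbol as a linear form in the $KL$ message symbols, and define three spaces of forms.

- $\Lambda$ is spanned by all syndromes and all fence symbols.
- $\Lambda_{\mathcal A}$ is spanned by the syndromes of the workers in $\mathcal A$ and all fence symbols.
- $\Omega_\theta$ consists of all linear forms in the entire messages $W_k$, $k\in\mathcal H(\theta)$.

By (1), every dataset has an active holder. The master therefore knows the value of every form in $\Lambda_{\mathcal A}$.

**Lemma 4 (alignment).** *For every active set $\mathcal A$, index $\theta$, dataset $k$ and worker $n$, the entries of $W_{k,\theta}$ and of $S_{n,\pi_n(\theta)}$ lie in $\Lambda_{\mathcal A}+\Omega_\theta$.*

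*Proof.* Let $v$ be a vertex, let $\sigma=\pi_v(\theta)$, and let $k$ be a dataset equal or adjacent to $v$. We show that the entries of $Y_{k,\sigma}$ lie in $\Lambda_{\mathcal A}+\Omega_\theta$. The two claims are then the cases $v=k$ and $v=n$.

By linear duality, it suffices to show that $Y_{k,\sigma}=\mathbf 0$ for any messages on which all forms of $\Lambda_{\mathcal A}+\Omega_\theta$ vanish. Suppose not, and let $\mathcal K=\{k':Y_{k',\sigma}\ne\mathbf 0\}$. This set contains $k$ and is disjoint from $\mathcal H(\theta)\cup\mathcal B(\sigma)$.

Consider the subgraph induced by $\mathcal K$ and all workers, and let $\mathcal T$ be the component of $v$. It contains $k$. By Lemma 3, all its vertices are within distance $\ell-1$ of $v$ in $\mathcal T$. An edge outside a breadth-first spanning tree would close a cycle of length at most $2\ell-1$. Hence $\mathcal T$ is a tree.

Call a worker of $\mathcal T$ *private* if it holds exactly one dataset $k'\in\mathcal K$. If such a worker $n'$ is active, then $\mathbf E_{n'}Y_{k',\sigma}=S_{n',\sigma}=\mathbf 0$. There are two cases.

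- If $k$ is the only dataset of $\mathcal T$, all its holders are private and at most $s$ of them straggle. Then (P) gives $Y_{k,\sigma}=\mathbf 0$.
- Otherwise, deleting the private workers leaves a tree with at least two leaves, and its leaves are datasets. Each leaf has exactly one holder that is not private. Different leaves have disjoint sets of private workers, so some leaf $k'$ has at most $\lfloor s/2\rfloor$ private stragglers. Since $\lfloor s/2\rfloor+1\le\max\{s,1\}$, (P) gives $Y_{k',\sigma}=\mathbf 0$.

Both cases contradict the definition of $\mathcal K$. $\square$

The workers do not know $\mathcal A$. We therefore add a few virtual demands from which the master can rebuild any missing syndromes. Let $z=sb\max_nR_n$.

**Lemma 5.** *If $q>\binom Ns$, one can choose $z$ forms in $\Lambda\cap\Omega_\theta$ for each $\theta$ so that, for every active set $\mathcal A$, the chosen forms and $\Lambda_{\mathcal A}$ together span $\Lambda$.*

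*Proof.* First fix $\mathcal A$. Each $\pi_n$ is a permutation, so $\Lambda$ is spanned by $\Lambda_{\mathcal A}$ and the entries of $S_{n,\pi_n(\theta)}$ for $n\notin\mathcal A$ and $\theta\in\Theta$. There are at most $z$ such entries for each $\theta$. By Lemma 4, each equals $\lambda+\omega$ with $\lambda\in\Lambda_{\mathcal A}$ and $\omega\in\Omega_\theta$, and then $\omega\in\Lambda\cap\Omega_\theta$. These forms $\omega$, padded with zeros, are a valid choice for this $\mathcal A$.

Now write the forms to be chosen in bases of the spaces $\Lambda\cap\Omega_\theta$, with separate variables as coefficients. Take their images in $\Lambda/\Lambda_{\mathcal A}$ as the rows of a matrix. By the previous paragraph, some minor of order $\dim(\Lambda/\Lambda_{\mathcal A})$ is a nonzero polynomial. It has degree at most one in each variable. The product of these minors over all $\mathcal A$ is nonzero and has degree at most $\binom Ns<q$ in each variable. It is therefore nonzero at some point over $\mathbb F_q$. $\square$

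*Second part of the transmission.* Fix $\theta$. By Lemma 4, each of the $bK_c$ entries of the demanded vectors $\sum_kf_{i,k}W_{k,\theta}$, $i\in[K_c]$, can be written as
$$\lambda+\omega,\qquad\lambda\in\Lambda,\quad\omega\in\Omega_\theta.\tag{5}$$
Fix one such decomposition for each entry, depending only on $\mathbf F$. Together with the forms of Lemma 5, this gives $bK_c+z$ forms $\omega\in\Omega_\theta$. Write each as
$$\omega=\sum_{k\in\mathcal H(\theta)}\omega_k(W_k).$$
For every $\theta$, every such form and every $k\in\mathcal Z_n\cap\mathcal H(\theta)$, worker $n$ sends the symbol $\omega_k(W_k)$.

### C. Decoding Phase

Every helper has an active holder, so the master obtains all the forms $\omega$ by addition. By Lemma 5, it then knows every form in $\Lambda$. By (5), it recovers every demanded symbol.

### D. Communication Cost

Worker $n$ holds at most $\Delta$ datasets. By (3) and (4),
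$$\frac{T_n}L\le R_n+\frac{2\Delta^2}H+2\Delta(K_c+z)\exp\left(-\frac{\ell}{128C_1H^2}\right).$$
Choose
$$H=\left\lceil\frac{4\Delta^2}\epsilon\right\rceil,\qquad\ell=\left\lceil128C_1H^2\ln\frac{4\Delta(K_c+z)}\epsilon\right\rceil.$$
Then $\ell\ge12H^2$ and $T_n/L\le R_n+\epsilon$. Moreover $\ln J\le C_1\ell=O(\epsilon^{-2}\ln(K_c/\epsilon))$. This proves Theorem 3. $\square$

## V. Proof of Theorem 4: Converse for Linear Schemes

Take a reliable linear scheme with $s=m=1$. By Lemma 1, $\rho:=R/N_r\ge1$ and every dataset has at least two holders. Since $NM=2K$, it has exactly two. We take $N$ large enough that $K_c\ge2M$.

Put $r=\lceil8\rho\rceil\le9\rho$, and call worker $n$ *heavy* if $T_n>4\rho L$. The average rate is at most $\rho$. So at most $N/4$ workers are heavy, and together they hold at most $K/2$ datasets.

The proof builds subspaces that overlap substantially along the datasets. A tensor product with the decoding spaces of the scheme makes the overlaps far more independent while keeping a fixed fraction of them. This can be repeated only about $1/\delta$ times.

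### A. From Random Demands to Colorings

Write $\mathbb F_q^{K_cL}=B_1\oplus\cdots\oplus B_{K_c}$, where $B_i$ is the $L$-dimensional coordinate block of the $i$-th demand. The next lemma uses the standard random self-reduction for linear maps [17].

**Lemma 6.** *For every coloring $c:[K]\to[K_c]$ there are subspaces $P_{k,n}\subseteq V_n\subseteq\mathbb F_q^{K_cL}$, for $k\in\mathcal Z_n$, such that $\dim V_n\le rL$ whenever $n$ is not heavy. If $\mathcal N_k=\{n,n'\}$, then*
$$B_{c(k)}\subseteq P_{k,n}+P_{k,n'},\qquad P_{k,n}+B_{c(k)}=P_{k,n'}+B_{c(k)}.\tag{6}$$

*Proof.* Call $\mathbf F$ decodable if its demands are linear functions of the transmissions of all $N$ workers. Given any other $\mathbf F$, the master errs with probability at least $1/2$. So more than half of all matrices are decodable, and hence every matrix is a sum of two decodable ones.

Apply this to the matrix whose $k$-th column is the unit vector $\mathbf e_{c(k)}$. Running the scheme for both summands gives encoding matrices $\mathbf E_{n,k}$ with $2T_n$ rows and decoding matrices $\mathbf D_n$ with $2T_n$ columns such that
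$$\mathbf D_n\mathbf E_{n,k}+\mathbf D_{n'}\mathbf E_{n',k}=\mathbf e_{c(k)}\otimes\mathbf I_L.$$
Let $V_n$ and $P_{k,n}$ be the column spaces of $\mathbf D_n$ and $\mathbf D_n\mathbf E_{n,k}$. $\square$

### B. The Tensor Product Step

For positive integers $\chi$ and $w$, a *$(\chi,w)$-arrangement* consists of an integer $h\ge1$ and subspaces $U_n$ ($n\in[N]$) and $I_k$ ($k\in[K]$) of a finite-dimensional $\mathbb F_q$-space $U$ such that:

- **(c1)** $\dim U_n\le h$ for all $n$, and $U_n=0$ for heavy $n$.
- **(c2)** $I_k\subseteq U_n$ whenever $k\in\mathcal Z_n$.
- **(c3)** $\sum_k\dim I_k\ge8rhK/w$.
- **(c4)** The datasets split into $\chi$ classes, possibly empty, within each of which the $I_k$ are independent.

A $(K,16r)$-arrangement exists. Take $h=1$ and $U=\mathbb F_q$. Let $U_n=U$ if $n$ is not heavy, let $I_k=U$ if neither holder of $k$ is heavy, and let the other spaces be zero.

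**Lemma 7.** *If a $(\chi,w)$-arrangement exists and $16r\le w\le M$, then a $(\chi',w^5)$-arrangement exists with $\chi'\le64M^3\chi/K_c$.*

*Proof.* Put $\kappa=\lfloor K_c/(2M)\rfloor\ge K_c/(4M)$, $\ \chi_1=\lceil\chi/\kappa\rceil$ and $h'=hrL$.

*Step 1: choose the demand.* Each dataset shares a worker with at most $2M-2$ others. We can therefore label the datasets greedily from $[2M]$ so that datasets sharing a worker have different labels. Merge the classes into $\chi_1$ groups of at most $\kappa$ classes each. Color dataset $k$ by its label and the position of its class within its group. This uses at most $2M\kappa\le K_c$ colors.

Apply Lemma 6 to this coloring, and set
$$Q_k=I_k\otimes B_{c(k)},\qquad Q_{k,n}=I_k\otimes P_{k,n}\subseteq U_n\otimes V_n.$$
Then $\dim(U_n\otimes V_n)\le h'$ and $\sum_k\dim Q_k\ge8Kh'/w$. By (6), $Q_k\subseteq Q_{k,n}+Q_{k,n'}$, where $n,n'$ always denote the holders of $k$.

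Within a group, datasets of the same color belong to the same class. So the $Q_k$ are independent within each group. If there were only one group, we would get $8Kh'/w\le Nh'=2Kh'/M$, contrary to $w\le M$. Thus $\chi>\kappa$, and $\chi_1\le2\chi/\kappa$.

*Step 2: cover much of each $Q_k$ by a few neighbors.* At each worker, split its datasets into $\lceil M/w\rceil$ ordered blocks of size at most $w$. There are at most $2NM/w=4K/w$ blocks in all. Let $O_{k,n}$ be the sum of the spaces $Q_{k',n}$ over the datasets $k'$ that precede $k$ in its block at $n$. Put
$$Q_k^*=Q_k\cap(O_{k,n}+O_{k,n'}).$$
Then
$$\dim Q_k-\dim Q_k^*\le\dim(Q_{k,n}\mid O_{k,n})+\dim(Q_{k,n'}\mid O_{k,n'}).$$
Over one block at $n$, the terms $\dim(Q_{k,n}\mid O_{k,n})$ telescope to at most $h'$. Hence $\sum_k\dim Q^*_k\ge4Kh'/w$.

Let $\Sigma_k$ be the set of predecessors of $k$ in its two blocks. It has at most $2w-2$ elements, none of color $c(k)$. Each dataset lies in at most $2w$ of the sets $\Sigma_k$.

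*Step 3: project.* Make each color red with probability $1/(2w)$ and blue otherwise, independently. Call $k$ *good* if its color is red and all colors in $\Sigma_k$ are blue. This has probability at least $\frac1{2w}(1-\frac1{2w})^{2w-2}\ge\frac1{8w}$. Fix an outcome with
$$\sum_{k\text{ good}}\dim Q_k^*\ge\frac{Kh'}{2w^2}.$$
Let $\Pi$ be the projection that is the identity on $U\otimes B_i$ for red $i$ and zero on it for blue $i$. Define $U'_n=\Pi(U_n\otimes V_n)$. If $c(k)$ is blue, (6) gives $\Pi Q_{k,n}=\Pi Q_{k,n'}$, and we call this space $I'_k$. If $c(k)$ is red, put $I'_k=0$. These spaces satisfy (c1) and (c2) with $h'$ in place of $h$.

For good $k$ we have $Q^*_k=\Pi Q_k^*\subseteq\sum_{k'\in\Sigma_k}I'_{k'}$. For any subspace $A$, independence within the groups gives $\sum_k\dim(Q_k^*\cap A)\le\chi_1\dim A$. Therefore
$$2w\sum_k\dim(I'_k\mid A)\ge\sum_{k\text{ good}}\dim(Q^*_k\mid A)\ge\frac{Kh'}{2w^2}-\chi_1\dim A.\tag{7}$$

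*Step 4: take a quotient.* Choose $A$ to minimize
$$\sum_k\dim(I'_k\mid A)+4w^2\chi_1\dim A.$$
Comparison with the zero subspace gives $\chi_1\dim A\le Kh'/(4w^2)$. Replace all $U'_n$ and $I'_k$ by their images modulo $A$, which preserves (c1) and (c2). By (7), now
$$\sum_k\dim I'_k\ge\frac{Kh'}{8w^3}.$$
For any subspace $A'$ of the quotient, comparison of $A$ with the preimage of $A'$ gives
$$\sum_k\dim(I'_k\cap A')\le4w^2\chi_1\dim A'.\tag{8}$$

*Step 5: form new classes.* Start with $\chi'=8w^2\chi_1$ empty classes and process the datasets in order. Put $k$ in a class whose current span meets $I'_k$ in the smallest dimension. Let $I''_k$ be a complement of this intersection in $I'_k$, and add it to the span. The spaces $I''_k$ satisfy (c2) and (c4).

Let $A_1,\ldots,A_{\chi'}$ be the final spans. By (8), the total dimension lost is at most
$$\frac1{\chi'}\sum_i\sum_k\dim(I'_k\cap A_i)\le\frac12\sum_i\dim A_i\le\frac12\sum_k\dim I'_k.$$
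Hence $\sum_k\dim I''_k\ge Kh'/(16w^3)\ge8rh'K/w^5$, because $w^2\ge128r$. This is (c3). Finally, $\chi'\le16w^2\chi/\kappa\le64M^3\chi/K_c$. $\square$

### C. Completing the Proof

Let $j=\lfloor1/\delta\rfloor$, and suppose that $(16r)^{5^j}\le M$. Starting from the $(K,16r)$-arrangement, we can apply Lemma 7 a total of $j+1$ times. This produces a positive integer that is at most
$$aN\left(64M^3/N^\delta\right)^{j+1}.$$
Since $\delta(j+1)>1$ and $M=2a$, this is impossible for $N$ large in terms of $a$ and $\delta$. Thus $144\rho\ge16r>M^{5^{-j}}\ge M^\gamma$, which proves Theorem 4. $\square$

## VI. Conclusion

For fixed $K/N$, $m$ and $s\ge1$, any subpolynomial number of linear combinations can be computed at asymptotically the communication cost of one. For linear schemes, this is exactly the range of $K_c$ in which the statement holds for all such parameters.

The results are asymptotic. Our bound converges slowly and its constants are large, so we claim no gain for small systems. Open questions include the exact limit when $s=0$, whether Theorem 4 extends to nonlinear schemes, and the tradeoff when $s$ is proportional to $N$.

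## Appendix A: Proof of Lemma 1

Suppose that $\sum_{n\in\mathcal N_k\cap\mathcal A}T_n<L$ for some dataset $k$ and active set $\mathcal A$. Reveal all messages except $W_k$ to the master. With probability at least $1/2$, column $k$ of $\mathbf F$ is nonzero, and then the demand determines $W_k$. The received symbols take at most $q^{L-1}$ values as $W_k$ varies, so in this event the master errs with probability at least $1/2$. The total error is at least $1/4$, a contradiction. This proves (1) for $R_n=T_n/L$.

Now let all loads equal $M$, and put $t_k=|\mathcal N_k|>s$. Averaging (1) over the $s$-subsets of $\mathcal N_k$ gives $\sum_{n\in\mathcal N_k}R_n\ge t_k/(t_k-s)$. The $t_k$ have mean $s+m$, and $t/(t-s)$ is convex for $t>s$. Hence
$$M\sum_nR_n=\sum_k\sum_{n\in\mathcal N_k}R_n\ge\frac{K(s+m)}m=\frac{MN}m.$$
The $N_r$ largest rates therefore sum to at least $N_r/m$. $\square$

## Appendix B: Proofs of Theorem 2 and the Corollaries

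We combine disjoint subsystems as follows. Each computes the demands restricted to its own datasets, and the master adds the results. Each subsystem contains at most $s$ stragglers.

*Proof of Theorem 2.* The lower bounds are Lemma 1. For the upper bounds, let $t=s+m$, and let $G_0$ consist of $t$ workers that all hold the same $M=at$ datasets. Give each worker rate $\rho_0=1/m$ if $s\ge1$, and $\rho_0=1/(m-1)$ if $s=0$. These rates are $\max\{s,1\}$-admissible. With $C_0\ge1$ from Theorem 3, put
$$\epsilon=\sqrt{\frac{2C_0\ln(K_c\ln N)}{\ln N}}.$$
If $\epsilon>1/2$, use the cyclic assignment and send all messages uncoded. The cost $MN_r$ satisfies the claim when $C$ is large.

Otherwise, since $1/\epsilon\le\ln N$, Theorem 3 gives a $J$-lift with $J\le\sqrt N$. It has $tJ$ workers and $atJ$ datasets. Use as many disjoint copies of it as possible while leaving at least $t$ workers. The $N'\le2t\sqrt N$ remaining workers hold the $aN'$ remaining datasets under the cyclic assignment and send their messages uncoded. Then
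$$R\le N(\rho_0+\epsilon)+2tM\sqrt N.$$
Since $\epsilon\ge N^{-1/2}$ and $N=N_r+s$, this is at most $(1+\eta)\rho_0N_r$ for a suitable $C(a,s,m)$. $\square$

*Proof of Corollary 1.* Theorem 2 shows that 1 implies 2, and clearly 2 implies 3. If 1 fails, then $K_c\ge N^\delta$ for some $\delta\in(0,1]$ and infinitely many $N$. For $s=m=1$, Theorem 4 shows that the limit superior in 3 is at least $(2a)^\gamma/144$. This is unbounded in $a$, so 3 fails. $\square$

*Proof of Corollary 2.* At every scale there is an assignment that gives each dataset at least $s+1$ holders: list the datasets cyclically and hand consecutive runs to the workers. Let $\mu$ be the infimum of $\nu^{-1}\sum_nR_n$ over all scales $\nu$, all allowed assignments and all rational $s$-admissible rates. It is finite and does not depend on $K_c$. Lemma 1 gives $R^\star\ge\big(1-\frac{s}{\nu N_0}\big)\nu\mu$.

Fix $\epsilon\in(0,1/2]$, and choose a scale $\nu_0$, an assignment and rates that come within $\epsilon$ of $\mu$. Theorem 3 gives a lift of scale $\nu_0J$, and $J=o(\nu)$ because $K_c=\nu^{o(1)}$. Use $\lfloor\nu/(\nu_0J)\rfloor$ copies of it. Serve the remainder, of scale $o(\nu)$, uncoded with the assignment above. Then $R^\star/\nu\le\mu+\epsilon+\epsilon N_0+o(1)$. Letting $\epsilon\to0$ shows that the limit is $\mu$. $\square$

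## Appendix C: Proof of Lemma 2

*Large girth.* We follow Margulis [14]. The group $SL_2(\mathbb Z)$ contains a free group of every finite rank. Choose free generators $\mathbf A_e$ of such a subgroup, one for each edge $e$ of $G_0$. Let the integer $\alpha\ge2$ bound the operator norms of all $\mathbf A_e^{\pm1}$, and put $p=\alpha^{2\ell}+2$.

Define a lift $G_1$ whose copies are indexed by $SL_2(\mathbb Z/p\mathbb Z)$. For each edge $e$ between a dataset $k$ and a worker $n$, join $(k,\mathbf X)$ to $(n,\mathbf X\mathbf A_e)$.

A cycle of length at most $2\ell$ in $G_1$ projects to a closed walk in $G_0$ that never reverses its previous step. This gives a nonempty reduced word of length at most $2\ell$ in the generators whose value is congruent to $\mathbf I$ modulo $p$. The entries of this value have magnitude at most $\alpha^{2\ell}$, so it equals $\mathbf I$, contrary to freeness. Thus $G_1$ has girth greater than $2\ell$.

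Each vertex of $G_0$ has at most $p^4$ copies. So $G_1$ has at most $\beta^\ell$ paths of length $\ell$, for some integer $\beta=\beta(G_0)$.

*Directions.* Put $d=(4\beta)^4\ell$, and give the edges of $G_1$ independent uniform directions in $[d]$. Traverse a path of length $\ell$, and call an edge a *repeat* if its direction has already occurred. Given the earlier directions, an edge is a repeat with probability at most $\ell/d$. The probability of at least $\ell/4$ repeats is therefore at most
$$2^\ell(\ell/d)^{\ell/4}=(2\beta)^{-\ell}.$$
By the union bound, we can fix directions so that every path of length $\ell$ has fewer than $\ell/4$ repeats. A direction used $i\ge2$ times accounts for $i-1\ge i/2$ repeats. So on each such path, more than $\ell/2$ directions occur exactly once.

*Labels.* Let $G$ have the vertices $(v,\mathbf x)$ with $v$ a vertex of $G_1$ and $\mathbf x\in\{0,1\}^d$. For each edge $\{v,w\}$ of direction $j$, join $(v,\mathbf x)$ to $(w,\mathbf x\oplus\mathbf e_j)$. Label $(v,\mathbf x)$ by $\mathbf x$.

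Then $G$ is a $J$-lift of $G_0$ with $J\le p^42^d=e^{O(\ell)}$, and property 2 holds. A cycle in $G$ projects to a closed walk in $G_1$ without reversals, which contains a cycle. This gives property 1. A path of length $\ell$ in $G$ projects to a walk without reversals, which is a path because of the girth of $G_1$. Every direction used exactly once on it flips one coordinate of the label. This gives property 3. $\square$
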